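# THE ZERO SELECTED BY HYBRID VISCOSITY ITERATION WITH SUMMABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual conditions on its averaging and resolvent parameters, the hybrid viscosity iteration with summable coefficients $\beta_n$ converges weakly to a zero of a maximal monotone operator $A$, if there is one. We ask which zero it selects as $\sup\beta_n\to0$ and $\sum\beta_n\to\tau\in(0,\infty)$. If the iteration without viscosity converges strongly to $p$, the answer is the position at time $\tau$ of a projected flow on $A^{-1}0$ started at $p$. The underlying estimate is uniform in time, and holds in uniformly smooth Banach spaces and in reflexive spaces with a weakly continuous duality map. In a Hilbert space, when $A$ has more than one zero, strong convergence is also necessary for the formula to hold for every contraction. For constant contractions in Hilbert spaces we determine, up to closure, all limits that can occur without strong convergence, and derive two sharp bounds. In particular, the viscosity term can move the limit away from the zero that it is designed to select.

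*2020 Mathematics Subject Classification:* 47H05, 47H06, 47H20, 47J25.

*Key words and phrases:* Hybrid viscosity iteration, m-accretive operator, summable perturbation, projected flow, weak convergence.

## 1. INTRODUCTION

Let $X$ be a real Banach space with normalized duality map $J$. We assume throughout that $X$ is uniformly smooth, or else that it is reflexive and its duality map $J_\varphi$ is single-valued and weak-to-weak* sequentially continuous for some gauge $\varphi$. In both cases $X$ is reflexive and $J$ is single-valued.

Let $A$ be an m-accretive operator in $X$, with resolvents $J_r=(I+rA)^{-1}$ and Yosida approximations $A_r=(I-J_r)/r$. We assume that $F=A^{-1}0$ is nonempty and that $C=\overline{D(A)}$ is convex. The set of contractions of $C$ into itself is denoted by $\Pi_C$. For $f\in\Pi_C$, $x_0\in C$ and $\alpha_n,\beta_n\in[0,1]$, the hybrid viscosity iteration is

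$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)T_nx_n,\qquad T_n=\alpha_nI+(1-\alpha_n)J_{r_n}.\tag{1.1}$$

The following conditions are in force in the whole paper:

(H1) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;

(H2) $r_*:=\inf r_n>0$ and $r_{n+1}-r_n\to0$.

Scheme (1.1) combines a relaxed proximal step with Moudafi's viscosity method [17]. It was studied by Qin and Su [18] for constant $f$ and by Chen, Liu and Shen [10] for contractions. Ceng, Petruşel and Wong [8] obtained, among other results, the following pair of statements.

**Theorem CPW** ([8, Corollary 3.1 and Theorem 3.2]).

(a) *If $\beta_n\to0$ and $\sum\beta_n=\infty$, then $\{x_n\}$ converges strongly to the unique $Q(f)\in F$ such that $\langle f(Q(f))-Q(f),J(q-Q(f))\rangle\le0$ for all $q\in F$.*

(b) *If $X$ is a Hilbert space and $\sum\beta_n<\infty$, then $\{x_n\}$ converges weakly to a point of $F$.*

Part (a) names the limit, while part (b) does not say what effect $f$ has on it. Later strong convergence theorems, such as that of Aoyama and Toyoda [1], weaken the conditions on $r_n$ but retain $\sum\beta_n=\infty$. Summable terms are used deliberately in the superiorization method [7]. Whether they improve the limit is known there as the guarantee problem, to which Censor and Levy [9] give a partial, probabilistic answer.

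In this paper we ask which zero is selected in part (b) when a total amount $\tau$ of viscosity is spent in small portions. Let $S_f$ be the semigroup on $F$ generated by

$$z'+N_F(z)\ni f(z)-z,\qquad N_F(z)=\{v\in X:\langle v,J(q-z)\rangle\le0\ \ \forall q\in F\}.\tag{1.2}$$

It depends on $A$ only through $F$. Theorem 3.1 compares (1.1) with $S_f$, uniformly in $n$, assuming only that $\sup\beta_n$ is small. When the iteration without viscosity converges strongly to $p$, the selected zero is asymptotically $S_f(\tau)p$. As $\tau$ runs from $0$ to $\infty$, this point moves from $p$ to $Q(f)$.

Proximal iterations need not converge strongly, even in a Hilbert space [13, 14]. The remaining results, all in Hilbert spaces, show that the formula can then fail. By Theorem 3.2 it fails for some contraction whenever strong convergence fails and $F$ is not a singleton. For constant $f$, Theorems 3.3 and 3.4 describe the possible limits, up to closure, by differential inequalities on $F\times\mathbb R^3$. The three extra coordinates record what is lost in passing to weak limits. It follows that the formula holds for all operators and anchors exactly when $F$ is affine. It also follows that the worst-case distance to $Q(f)$ can be of order $e^{-\tau/2}$, although the flow approaches $Q(f)$ at the rate $e^{-\tau}$.

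For constant parameters, $x_0\in F$ and bounded time intervals, Theorem 3.1 is a product formula of the kind established by Brezis and Pazy [6]. Reduction to a flow on a smooth finite-dimensional manifold of equilibria is also classical; see Katzenberger [15]. Here the coefficients may vary arbitrarily, the time interval is unbounded, and no compactness or error bound is assumed. We know of no earlier counterpart of Theorems 3.2–3.4. Their differential inequalities are modelled on Bénilan's integral solutions [4], with room for an energy defect as in dissipative solutions of the Euler equations [16]. Building an operator by extension from a slowly moving, weakly null path goes back to Genel and Lindenstrauss [13]. Bauschke and Tung [3] use translates of a Gaussian as the path, and we use translates of a bump function.

## 2. PRELIMINARIES

We fix $x_0$, $\{\alpha_n\}$ and $\{r_n\}$, and regard $\beta=\{\beta_n\}$ as the variable. Write $x_n^\beta$ for the iterates (1.1), and $\bar x_n$ for the iterates with $\beta=0$. Put

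$$|\beta|=\sup_n\beta_n,\qquad \sigma_n=\sum_{i<n}\beta_i,\qquad \tau(\beta)=\sum_{n}\beta_n .$$

Let $\kappa\in[0,1)$ be a Lipschitz constant of $f$, and let $\mu=1-\kappa$. Each $T_n$ is nonexpansive and fixes $F$. By induction,

$$\|x_n^\beta-q\|\le\max\{\|x_0-q\|,\ \|f(q)-q\|/\mu\},\qquad q\in F.\tag{2.1}$$

Thus the iterates are bounded independently of $\beta$. For fixed $n$, $x_n^\beta\to\bar x_n$ as $|\beta|\to0$. We shall use the subdifferential inequality

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle\tag{2.2}$$

and the following consequence of the resolvent identity:

$$\|J_sx-J_rx\|\le|1-s/r|\,\|x-J_rx\|,\qquad r,s>0.\tag{2.3}$$

**Lemma 2.1** ([19, 21]; see [8, Lemmas 2.4 and 2.7]). *For $u\in X$, the solution of $u_t=tu+(1-t)J_{r_*}u_t$ converges strongly, as $t\downarrow0$, to a point $Qu\in F$ with $u-Qu\in N_F(Qu)$.*

The operator $N_F$ is accretive by its definition. Hence $Q$ is nonexpansive, and $Q(q+v)=q$ whenever $v\in N_F(q)$. The next lemma is a standard step; compare [20].

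**Lemma 2.2.** *If $\{y_j\}$ is bounded, $y_j-J_{r_*}y_j\to0$, $q\in F$ and $v\in N_F(q)$, then $\limsup_j\langle v,J(y_j-q)\rangle\le0$.*

*Proof.* The map $J$ is norm-to-weak* uniformly continuous on bounded sets. This is well known for uniformly smooth $X$. In the other case, let $a_j,b_j$ be bounded with $a_j-b_j\to0$, and pass to a subsequence with $a_j\rightharpoonup a$ and $\|a_j\|\to d$. Then $Ja_j$ and $Jb_j$ have the same weak* limit, namely $dJ_\varphi(a)/\varphi(d)$ if $d>0$ and $0$ if $d=0$.

Take $u=q+v$, so that $u_t\to q$. Since $I-J_{r_*}$ is accretive and $(I-J_{r_*})u_t=\frac t{1-t}(u-u_t)$, we have $\limsup_j\langle u-u_t,J(y_j-u_t)\rangle\le0$. Let $t\downarrow0$ and use the uniform continuity. ∎

**Lemma 2.3.** *For $p\in F$, (1.2) has a unique Lipschitz solution $S_f(\cdot)p:[0,\infty)\to F$ starting at $p$, the inclusion holding almost everywhere. Moreover $S_f(s)Q(f)=Q(f)$ and*

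$$\|S_f(s)p-S_f(s)p'\|\le e^{-\mu s}\|p-p'\|,\qquad p,p'\in F .$$

*Proof.* The operator $B=N_F+I-f$ has domain $F$, and $B-\mu I$ is accretive. For $x\in X$ and $h>0$, the contraction $z\mapsto Q((x+hf(z))/(1+h))$ of $F$ has a fixed point, which satisfies $x\in z+hBz$. Thus $B$ is m-accretive, and $0\in BQ(f)$. In a reflexive space, the semigroup generated by an m-accretive operator gives a Lipschitz strong solution from each point of the domain [12], [2, Chapter III]. Accretivity of $B-\mu I$ gives the estimate and uniqueness. ∎

We write $S_f(\infty)p=Q(f)$, and $S_u$ for $S_f$ when $f\equiv u$.

**Lemma 2.4** ([11]). *Let $T$ be a nonexpansive self-map of a bounded convex set $D$ in a normed space. If $y_0\in D$ and $y_i=a_iy_{i-1}+(1-a_i)Ty_{i-1}$ with $a_i\in[0,1]$, then*

$$\|y_m-Ty_m\|\le\operatorname{diam}D\,\Big(\pi\sum_{i=1}^ma_i(1-a_i)\Big)^{-1/2}.$$

**Lemma 2.5.** *If $|\beta^j|\to0$, $n_j\to\infty$ and $y_j=x^{\beta^j}_{n_j}$, then $y_j-J_{r_*}y_j\to0$.*

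*Proof.* Fix $m$ and write $n=n_j$. Starting from $x^{\beta^j}_{n-m}$, apply the maps $\alpha_iI+(1-\alpha_i)J_{r_n}$ for $n-m\le i<n$. By (2.3) and (H2), the resulting point differs from $y_j$ by $o(1)$. The ball in (2.1) is invariant under $J_{r_n}$, so Lemma 2.4 and (H1) give

$$\limsup_j\|y_j-J_{r_{n_j}}y_j\|=O(m^{-1/2}).$$

Let $m\to\infty$. By (2.3), $\|y-J_{r_*}y\|\le2\|y-J_ry\|$ for $r\ge r_*$, and the lemma follows. ∎

**Lemma 2.6** ([5, Chapter II]). *Every monotone operator in a Hilbert space has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.*

We also use the demiclosedness principle: if $T$ is nonexpansive on a Hilbert space, and a bounded net satisfies $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$, then $Ty=y$.

## 3. MAIN RESULTS

We begin with the comparison between the iteration and the flow.

**Theorem 3.1.** *Let $f\in\Pi_C$, $p\in F$ and $\varepsilon>0$. There is $\delta>0$ such that every $\beta$ with $|\beta|\le\delta$, summable or not, satisfies*

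$$\|x_n^\beta-S_f(\sigma_n)p\|\le e^{-\mu\sigma_n}\|\bar x_n-p\|+\varepsilon\qquad\text{for all }n\ge0.\tag{3.1}$$

*Proof.* It suffices to take sequences $\beta^j$ with $|\beta^j|\to0$ and prove (3.1) for large $j$. We mostly suppress $j$.

Let $z$ be either $S_f(\cdot)p$ or the constant solution $z^*=Q(f)$. The function $\nu=f(z)-z-z'$ is bounded, and $\nu(s)\in N_F(z(s))$ almost everywhere. With $z_n=z(\sigma_n)$ and $e_n=x_n-z_n$,

$$e_{n+1}=(1-\beta_n)(T_nx_n-z_n)+\beta_n(f(x_n)-f(z_n))+\int_{\sigma_n}^{\sigma_{n+1}}\nu\,ds+O(\beta_n^2).$$

Since $T_nz_n=z_n$, (2.2) gives

$$\|e_{n+1}\|^2\le(1-\mu\beta_n)^2\|e_n\|^2+2\int_{\sigma_n}^{\sigma_{n+1}}\langle\nu(s),Je_{n+1}\rangle\,ds+M\beta_n^2,\tag{3.2}$$

where $M$ is independent of $j$ and $n$.

The sequence $\|\bar x_n-p\|$ is nonincreasing. Choose $m$ with $\|\bar x_m-p\|\le\inf_n\|\bar x_n-p\|+\varepsilon/2$, and choose $R\ge1$ with

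$$e^{-\mu R}(\|x_0-p\|+\|p-z^*\|)<\varepsilon/2 .$$

For $n\le m$, (3.1) holds for large $j$ because $x_n\to\bar x_n$ and $\sigma_n\to0$. For $n>m$ we distinguish two cases.

*Case 1: $\sigma_n\le R+1$.* Take $z=S_f(\cdot)p$. Put $g_j(s)=\langle\nu(s),Je_{i+1}\rangle^+$ for $s\in[\sigma_i,\sigma_{i+1})$, and $g_j(s)=0$ for $s\ge\tau(\beta^j)$. For fixed $s>0$, the index $i$ tends to infinity with $j$, and $z(\sigma_{i+1})\to z(s)$. Lemmas 2.5 and 2.2, the latter applied to $x_{i+1}+z(s)-z(\sigma_{i+1})$, show that $g_j\to0$ almost everywhere. The $g_j$ are uniformly bounded. By (3.2),

$$\|e_n\|^2\le e^{-2\mu(\sigma_n-\sigma_m)}\|e_m\|^2+2\int_0^{R+1}g_j\,ds+M(R+1)|\beta^j| .$$

Hence, uniformly over the indices in this case,

$$\|x_n-S_f(\sigma_n)p\|\le e^{-\mu\sigma_n}\|\bar x_m-p\|+o(1),\tag{3.3}$$

which gives (3.1).

*Case 2: $\sigma_n>R+1$.* Let $l$ be the first index with $\sigma_l\ge R$. Then $\sigma_l\le R+1$ and $l\ge R/|\beta^j|$. By (3.3) and Lemma 2.3, $\|x_l-z^*\|<\varepsilon/2$ for large $j$. By Lemmas 2.5 and 2.2,

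$$\eta_j:=\sup_{i\ge l}\langle f(z^*)-z^*,J(x_{i+1}-z^*)\rangle^+\to0 .$$

Apply (3.2) to the constant solution. Induction from $l$ gives

$$\|x_n-z^*\|^2\le\max\{\|x_l-z^*\|^2,\ (2\eta_j+M|\beta^j|)/\mu\}.$$

For large $j$, both $x_n$ and $S_f(\sigma_n)p$ are therefore within $\varepsilon/2$ of $z^*$. ∎

**Corollary 3.1.** *Suppose that $\bar x_n\to p$ strongly. Then $p\in F$, and for each $\varepsilon>0$ there is $\delta>0$ such that $|\beta|\le\delta$ implies*

$$\limsup_n\|x_n^\beta-S_f(\tau(\beta))p\|\le\varepsilon,\qquad \limsup_n\|x_n^\beta-Q(f)\|\le e^{-\mu\tau(\beta)}\|p-Q(f)\|+\varepsilon .$$

*Proof.* Lemma 2.5 with $\beta^j=0$ gives $p\in F$. Apply Theorem 3.1 and Lemma 2.3. ∎

From now on $X=H$ is a Hilbert space, so $A$ is maximal monotone and $F$ is closed and convex. For summable $\beta$, let $L(\beta)$ be the weak limit given by Theorem CPW, and put

$$p=L(0),\qquad\rho=\lim_n\|\bar x_n-p\| .$$

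Fix $\tau\in(0,\infty)$. We call a sequence $\{\beta^j\}$ of summable sequences *fine* if $|\beta^j|\to0$ and $\tau(\beta^j)\to\tau$. For such a sequence, Theorem 3.1 gives

$$\limsup_j\|L(\beta^j)-S_f(\tau)p\|\le e^{-\mu\tau}\rho.\tag{3.4}$$

**Theorem 3.2.** *If $F$ has more than one point, the following are equivalent:*

(i) *$\{\bar x_n\}$ converges strongly;*

(ii) *$L(\beta^j)\to S_f(\tau)p$ for every $f\in\Pi_C$ and every fine sequence;*

(iii) *for every $f\in\Pi_C$ there is a fine sequence with $L(\beta^j)\rightharpoonup S_f(\tau)p$.*

*Proof.* By (3.4), (i) implies (ii), and clearly (ii) implies (iii). Suppose that $\rho>0$. Translate so that $p=0$, take $q\in F\setminus\{0\}$, and let

$$f(x)=\frac{\min\{\|x\|,1\}}{1+2\|q\|}\,q .$$

This contraction takes values in the segment $[0,q]\subset F$, and $S_f(\tau)p=0$. Take any fine sequence and suppress $j$. Put

$$t_n=\prod_{i<n}(1-\beta_i)^{-1}-1,\qquad y_n=\sum_{i<n}(t_{i+1}-t_i)f(x_i),\qquad w_n=(1+t_n)x_n-\bar x_n-y_n .$$

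Then $w_0=0$, and $y_n=t_nq_n$ for some $q_n\in[0,q]$. By (1.1),

$$w_n=(1+t_n)(x_n-q_n)-(\bar x_n-q_n),\qquad w_{n+1}=(1+t_n)(T_nx_n-q_n)-(T_n\bar x_n-q_n).$$

We use the identity behind Zarantonello's inequality [22],

$$\|(1+t)a-b\|^2=t(1+t)\|a\|^2+(1+t)\|a-b\|^2-t\|b\|^2 .$$

Since $T_n$ is nonexpansive and fixes $q_n$, it yields

$$\|w_{n+1}\|^2\le\|w_n\|^2+t_nd_n(q_n),\qquad d_n(y)=\|\bar x_n-y\|^2-\|\bar x_{n+1}-y\|^2 .$$

The function $d_n$ is affine and nonnegative on $F$. Thus $d_n(q_n)\le d_n(0)+d_n(q)$, a summable bound independent of $j$. The numbers $t_n$ are uniformly bounded for large $j$, and each tends to $0$ as $j\to\infty$. By dominated convergence, $\sup_n\|w_n\|\to0$.

The distance from $\bar x_n$ to the line $\mathbb Rq$ tends to $\rho$, and $1+t_\infty\to e^\tau$. Since $(1+t_n)x_n=\bar x_n+y_n+w_n$, there is $n_0$ such that $\|x_n\|\ge e^{-\tau}\rho/2$ for all $n\ge n_0$ and all large $j$. For these indices, $\langle f(x_n),q\rangle\ge c$ with a fixed $c>0$. Letting $n\to\infty$ and then $j\to\infty$, we obtain

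$$\liminf_j\langle L(\beta^j),q\rangle\ge c(1-e^{-\tau})>0 .$$

So (iii) fails. ∎

The contraction just used detects the norm of a weakly null sequence. We now turn to constant contractions $f\equiv u$, for which a failure of the formula must come from $A$ itself. Identify $H$ with $H\times\{0\}\subset H\oplus\mathbb R^3$, and let $\chi$ be the indicator function of $[0,\tau]$.

**Definition 3.1.** A *relaxed trajectory* for $(F,u,\tau)$ is a bounded, strongly measurable map $Z=(z,a):\mathbb R\to F\times\mathbb R^3$ with the following properties. It has a constant value $Z_-=(z_-,a_-)$ for $s<0$ and a constant value $Z_+=(z_+,a_+)$ for $s>\tau$, and

$$\frac d{ds}\|Z-q\|^2\le2\chi\langle u-Z,Z-q\rangle\qquad\text{for all }q\in F\cup\{Z_-,Z_+\}\tag{3.5}$$

in the sense of distributions on $\mathbb R$. We then call $(z_-,\|a_-\|,z_+)$ a *relaxed triple*.

Jumps are allowed, provided that they increase none of the distances in (3.5). The inequality is affine in $q$, so it extends to the closed convex hull of the test points. The definition does not involve $A$.

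**Theorem 3.3.** *Let $f\equiv u$, and let $L$ be a weak cluster point of $\{L(\beta^j)\}$ for a fine sequence $\{\beta^j\}$. Then $(p,\rho,L)$ is a relaxed triple for $(F,u,\tau)$.*

*Proof.* Translate so that $u=0$, write $x^j=\{x_n^{\beta^j}\}_n$, and pass to a subsequence with $L(\beta^j)\rightharpoonup L$.

*Step 1: a space of orbits.* Let $\mathcal O$ consist of $\bar x$, the sequences $x^j$, and the constant sequences with values in $F$. Every $y\in\mathcal O$ converges weakly and satisfies $\sum\|y_{n+1}-T_ny_n\|<\infty$. Hence $\lim\|y_n-y_n'\|$ exists for $y,y'\in\mathcal O$. Taking $y'$ constant shows that $\lim\|y_n\|$ exists as well.

It follows that $\lim_n\langle y_n,y_n'\rangle$ defines a semi-inner product on the span $\mathcal V$ of $\mathcal O$ and all constant sequences. Let $\mathcal H\supset H$ be the associated Hilbert space, and let $[y]$ be the class of $y$. The orthogonal projection $P:\mathcal H\to H$ sends $[y]$ to the weak limit of $y$. Put $Y_-=[\bar x]$, and pass to a subsequence with $[x^j]\rightharpoonup Y_+$. Then

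$$PY_-=p,\qquad\|Y_--p\|=\rho,\qquad PY_+=L .$$

*Step 2: a limit curve.* Put $n_j(s)=n+1$ for $s\in[\sigma^j_n,\sigma^j_{n+1})$, and $n_j(s)=j$ for $s\ge\tau(\beta^j)$. Then $n_j(s)\to\infty$ for each $s>0$. Take limits in $j$ along a fixed free ultrafilter. Let $E$ be the weak* limit of $\|x^j_{n_j(\cdot)}\|^2$ in $L^\infty(0,\tau)$.

For a simple function $\psi:(0,\tau)\to\mathcal V$, dominated convergence gives $\int\|\psi(s)_{n_j(s)}\|^2ds\to\int\|[\psi(s)]\|^2ds$. So there is $Y\in L^2(0,\tau;\mathcal H)$ such that, for all these $\psi$,

$$\lim_j\int_0^\tau\langle x^j_{n_j(s)},\psi(s)_{n_j(s)}\rangle\,ds=\int_0^\tau\langle Y(s),[\psi(s)]\rangle\,ds .$$

For each $y\in\mathcal V$, the function $E-2\langle Y,[y]\rangle+\|[y]\|^2$ is a weak* limit of squared distances, so it is nonnegative almost everywhere. Since $Y$ is essentially separably valued, $\|Y\|^2\le E$ almost everywhere.

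The function $PY$ is the weak limit of $x^j_{n_j(\cdot)}$ in $L^2(0,\tau;H)$. Lemma 2.5 and demiclosedness, applied to $J_{r_*}$ acting pointwise on this space, give $PY(s)\in F$ almost everywhere.

*Step 3: the inequalities.* Fix $y\in\mathcal O$ and put $D_n=\|x^j_n-y_n\|^2$. By (2.2),

$$D_{n+1}-D_n\le-2\beta^j_n\langle x^j_{n+1},x^j_{n+1}-y_{n+1}\rangle+M\big((\beta^j_n)^2+\|y_{n+1}-T_ny_n\|\big),$$

with $M$ independent of $j$ and $n$. Let $0\le\phi\in C_c^\infty(\mathbb R)$. Multiply by $\phi(\sigma_n^j)$ and sum over $n\ge m$. Summation by parts turns the left side into

$$\phi(\tau(\beta^j))\,\|[x^j]-[y]\|^2-\phi(\sigma_m^j)D_m-\int_{\sigma^j_m}^{\tau(\beta^j)}\phi'(s)D_{n_j(s)}\,ds .$$

Take the limit in $j$, under which $D_m\to\|\bar x_m-y_m\|^2$, and then let $m\to\infty$. With $q=[y]$, weak lower semicontinuity of the norm gives

$$\begin{aligned}&\phi(\tau)\|Y_+-q\|^2-\phi(0)\|Y_--q\|^2-\int_0^\tau\phi'\,\big(E-2\langle Y,q\rangle+\|q\|^2\big)\,ds\\&\qquad\le-2\int_0^\tau\phi\,\big(E-\langle Y,q\rangle\big)\,ds.\end{aligned}\tag{3.6}$$

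The terms in $\|q\|^2$ cancel, so (3.6) is a continuous affine condition on $q$. It holds for each $[x^i]$, and therefore for their weak limit $Y_+$.

Embed $\operatorname{span}\{Y_--p,\,Y_+-L\}$ isometrically in $\mathbb R^2$, and let $\hat P$ be the orthogonal projection of $\mathcal H$ onto the sum of $H$ and this span. Put $Z_\pm=(Y_\pm,0)$, and put $Z=(\hat PY,(E-\|\hat PY\|^2)^{1/2})$ on $(0,\tau)$. Then (3.6) is (3.5). ∎

For the converse we first smooth a relaxed trajectory.

**Lemma 3.1.** *Let $(p,\rho,L)$ be a relaxed triple. There are points $Z_-=(p,a_-)$ and $Z_+=(L,a_+)$ with $\|a_-\|=\rho$ and $\langle a_-,a_+\rangle\ge0$ for which the following holds. For every small $\varepsilon>0$ there are smooth maps $W:[0,\tau+1]\to F\times\mathbb R^3$ and $\nu:[0,\tau+1]\to H\oplus\mathbb R^3$, with $W$ bounded independently of $\varepsilon$, such that*

(i) *$\|W-Z_-\|=\sqrt\varepsilon$ on $[0,\varepsilon]$ and $\|W-Z_+\|=\sqrt\varepsilon$ on $[\tau+2\varepsilon,\tau+1]$;*

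(ii) *$\langle\nu,W-q\rangle\ge\varepsilon$ for all $q\in F\cup\{Z_-,Z_+\}$;*

(iii) *$\int_0^{\tau+1}\|W'+\nu-\chi(u-W)\|\,ds=O(\sqrt\varepsilon)$.*

*Proof.* Let $u=0$, and let $Z=(z,a)$ be a relaxed trajectory giving the triple. With $E=\|Z\|^2$ and $G_q=E-2\langle Z,q\rangle$, inequality (3.5) reads

$$G_q'+\chi G_q\le-\chi E .$$

An integrating factor turns this into a monotonicity condition, so the minimum of two solutions is again a solution.

Suppose that $\langle a_-,a_+\rangle<0$. Put $e_\pm=a_\pm/\|a_\pm\|$ and $\lambda_\pm=\langle a,e_\pm\rangle^+$. Then

$$\lambda_-^2+\lambda_+^2=\langle a,\lambda_-e_-+\lambda_+e_+\rangle\le\|a\|(\lambda_-^2+\lambda_+^2)^{1/2}.$$

We may therefore replace $a$ by $(\lambda_-,\lambda_+,(\|a\|^2-\lambda_-^2-\lambda_+^2)^{1/2})$. This preserves $E$, the triple, and $G_q$ for $q\in F$, and it replaces $G_{Z_\pm}$ by $\min\{G_{Z_\pm},G_{z_\pm}\}$. The new trajectory is relaxed and has $a_-\perp a_+$.

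So we may assume that $\langle a_-,a_+\rangle\ge0$. Choose a unit vector $e\in\mathbb R^3$ orthogonal to $a_-$ and $a_+$, and let $Y=Z-\langle Z,e\rangle e$. Let $\eta$ be a smooth probability density supported in $[\varepsilon,2\varepsilon]$. Put

$$Y_\varepsilon=\eta*Y,\qquad\zeta=(\eta*E-\|Y_\varepsilon\|^2+\varepsilon)^{1/2},\qquad W=Y_\varepsilon+\zeta e .$$

Jensen's inequality gives $\zeta\ge\sqrt\varepsilon$. Since $F$ is closed and convex, $W$ takes values in $F\times\mathbb R^3$, and (i) is clear. Next put

$$g=\eta*(\chi Y),\qquad\Gamma=g+\frac{\eta*(\chi E)-\langle g,Y_\varepsilon\rangle}{\zeta}\,e .$$

Convolving (3.5) with $\eta$ gives $\langle W'+\Gamma,W-q\rangle\le0$ for every test point $q$. Thus $\nu=-W'-\Gamma+(\varepsilon/\zeta)e$ satisfies (ii).

On $[2\varepsilon,\tau]$ we have $\Gamma=W-(\varepsilon/\zeta)e$, and on $[\tau+2\varepsilon,\tau+1]$ we have $\Gamma=0$. On these intervals the integrand in (iii) is at most $2\sqrt\varepsilon$. On the remaining set, of measure $4\varepsilon$, it is $O(\varepsilon^{-1/2})$. ∎

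**Theorem 3.4.** *Let $F\subset H$ be nonempty, closed and convex, let $u\in H$, and let $(p,\rho,L)$ be a relaxed triple for $(F,u,\tau)$. Fix $\alpha\in(0,1)$, $r>0$ and $\delta>0$. There are a Lipschitz monotone operator $A$ defined on all of $H\oplus\ell^2$ with $A^{-1}0=F$, a point $x_0$, and integers $N_j\to\infty$ with the following property. For $f\equiv u$, $\alpha_n\equiv\alpha$, $r_n\equiv r$ and*

$$\beta^j_n=\tau/N_j\quad(n<N_j),\qquad\beta_n^j=0\quad(n\ge N_j),$$

*we have*

$$\|L(0)-p\|\le\delta,\qquad\Big|\lim_n\|\bar x_n-L(0)\|-\rho\Big|\le2\delta,\qquad\limsup_j\|L(\beta^j)-L\|\le\delta .$$

*Proof.* Let $u=0$, and realize $\ell^2$ as $L^2(\mathbb R;\mathbb R^3)$. Apply Lemma 3.1 with small numbers $\varepsilon_j\to0$ to obtain $Z_\pm$, $W_j$ and $\nu_j$. Let $K=F\cup\{Z_-,Z_+\}$, and let $\Lambda_j$ be a common bound for $\|W_j'\|$, $\|\nu_j\|$ and $\|\nu_j'\|$.

*Step 1: a slowly moving frame.* Take an even, nonnegative function in $C_c^\infty(-\frac12,\frac12)$ which is nonincreasing on $[0,\infty)$ and has $L^2$ norm one. Let $\gamma(\xi)$ be its translate by $\xi$. Then $\langle\gamma(\xi),\gamma(\tilde\xi)\rangle=k(\xi-\tilde\xi)$, where $k$ is smooth, even, nonincreasing on $[0,\infty)$, and zero outside $(-1,1)$. Since $k''(0)<0$, there is $c_0>0$ with $1-k(d)\ge c_0d^2$ for $|d|\le1$.

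Choose $R_j\ge\max\{1,\Lambda_j,2/\varepsilon_j\}$ with $2c_0\varepsilon_jR_j^2\ge\Lambda_j^2$. Write $b_j=\tau/N_j$, $t_0=0$ and $t_j=(\tau+2)/b_j$. Choose the integers $N_j$ inductively, so large that

$$b_jt_{j-1}\le\varepsilon_j/2,\qquad R_j^2b_j\le2^{-j},\qquad\{R_jb_j\}\text{ is decreasing}.$$

Put $c(t)=R_jb_j$ on $[t_{j-1},t_j)$, and define

$$\xi(t)=\int_0^tc,\qquad I_j=[\varepsilon_j/b_j,\ (\tau+1)/b_j].$$

Then $\int_0^\infty c^2<\infty$. The function $\xi$ increases by at least $1$ between $t_{j-1}$ and $I_j$, and again between $I_j$ and $t_j$. In particular $\xi(t)\to\infty$.

Define linear isometries $U_t(z,a)=(z,\gamma(\xi(t))\,a)$ from $H\oplus\mathbb R^3$ into $H\oplus L^2(\mathbb R;\mathbb R^3)$, and let $U_t'$ denote the right derivative in $t$.

*Step 2: a monotone set.* Consider triples $(t,Z,V)$ of the following types:

- type $0$: $t\ge0$, $Z\in K$, $V=0$;
- type $j\ge1$: $t\in I_j$, $Z=W_j(b_jt)$, $V=b_j\nu_j(b_jt)$.

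To each triple associate the pair

$$x=U_tZ,\qquad v=U_tV-U_t'Z .\tag{3.7}$$

Take two triples, with $Z=(z,a)$ and $\tilde Z=(\tilde z,\tilde a)$, and put $d=\xi(t)-\xi(\tilde t)$. Expanding the inner product gives

$$\begin{aligned}\langle v-\tilde v,x-\tilde x\rangle={}&k(d)\langle V-\tilde V,Z-\tilde Z\rangle+(1-k(d))\big[\langle V,Z-\tilde z\rangle+\langle\tilde V,\tilde Z-z\rangle\big]\\&+(c(t)-c(\tilde t))\,k'(d)\,\langle a,\tilde a\rangle .\end{aligned}$$

The second term is nonnegative by Lemma 3.1(ii), since $z,\tilde z\in F$. If $|d|\ge1$, the other two terms vanish. If both triples have type $0$, the first term vanishes. The third is then nonnegative, because $c$ is nonincreasing and $\langle a,\tilde a\rangle\ge0$.

It remains to consider $|d|<1$ when the first triple has type $j\ge1$. Then $\tilde t\in(t_{j-1},t_j)$, so the third term vanishes and the second triple has type $0$ or $j$. For type $0$, the first term is nonnegative by Lemma 3.1(ii). For type $j$, we have $b_j(t-\tilde t)=d/R_j$, and the sum is at least

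$$-b_j\Lambda_j^2d^2/R_j^2+2c_0b_j\varepsilon_jd^2\ge0 .$$

Thus the pairs (3.7) form a monotone set.

*Step 3: the operator.* By Lemma 2.6, this set has a maximal monotone extension $B$ with domain in $F\times L^2(\mathbb R;\mathbb R^3)$. It satisfies $0\in Bq$ for $q\in F$. To exclude other zeros, let $G(z,y)=(0,gy)$, where $g(s)=\exp(-\xi^{-1}(s^++1))$. Then $G$ is bounded, linear and monotone, and $\|GU_tZ\|\le e^{-t}\|Z\|$.

The operator $B+G$ is maximal monotone. If $(z,y)$ is one of its zeros, then $z\in F$, and monotonicity of $B$ at $(z,y)$ and $(z,0)$ gives $\langle gy,y\rangle\le0$. Hence $y=0$, and the zero set is $F$.

Put $h=(1-\alpha)r$ and $\lambda=1+r/h$. Let $A=h^{-1}(B+G)_1$, the subscript denoting the Yosida approximation. This operator is everywhere defined, Lipschitz and monotone, and has zero set $F$. Moreover

$$T:=\alpha I+(1-\alpha)J_r=I-hA_r=I-(B+G)_\lambda .$$

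For a pair (3.7) we have $(B+G)_\lambda(x+\lambda v+\lambda Gx)=v+Gx$. Since $(B+G)_\lambda$ is $1/\lambda$-Lipschitz, the point $y=x+\lambda v$ satisfies

$$\|Ty-y+v\|\le2e^{-t}\|Z\|.\tag{3.8}$$

*Step 4: the orbit without viscosity.* Let $x^\pm(t),v^\pm(t)$ be the pairs of type $0$ with $Z=Z_\pm$, and put $y_n^\pm=x^\pm(n)+\lambda v^\pm(n)$. We have $(x^\pm)'=-v^\pm$. The functions $v^\pm$ have finite total variation, because $c$ is monotone and square integrable. So (3.8) gives

$$\sum_n\|y^\pm_{n+1}-Ty_n^\pm\|<\infty.\tag{3.9}$$

Also $y_n^-\rightharpoonup p$, $\|y^-_n-p\|\to\rho$ and $y_n^+\rightharpoonup L$. Choose $m$ so that the tail from $m$ of (3.9) for $y^-$ is at most $\delta$, and let $x_0=y^-_m$. Then $\|\bar x_{n-m}-y_n^-\|\le\delta$ for $n\ge m$. This proves the first two assertions.

*Step 5: the orbits with viscosity.* Let $x(t),v(t)$, $t\in I_j$, be the pairs of type $j$, and put $y_n=x(n)+\lambda v(n)$. Let $n'$ and $n''$ be the first and last integers in $I_j$; note that $n'\to\infty$. On $I_j$, with constants independent of $j$,

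$$\|x'\|+\|v\|=O(R_jb_j),\qquad\|v'\|=O(R_j^2b_j^2),$$

$$x'(t)+v(t)+b_j\chi(b_jt)x(t)=b_jU_t\big[(W_j'+\nu_j+\chi W_j)(b_jt)\big].$$

By (3.8), for large $j$ and $n'\le n<n''$,

$$y_{n+1}-(1-\beta^j_{n-m})Ty_n=\int_n^{n+1}(x'+v+\beta^j_{n-m}x)\,dt+O(R_j^2b_j^2+e^{-n}).$$

The functions $\beta^j_{\lfloor t\rfloor-m}$ and $b_j\chi(b_jt)$ differ on a subset of $I_j$ of length at most $m$. By Lemma 3.1(iii), the norms of the errors above therefore have sum

$$O\big(\sqrt{\varepsilon_j}+mb_j+R_j^2b_j+e^{-n'}\big)=o(1).$$

The viscosity spent before step $n'-m$ is $O(\varepsilon_j)$, and $y_{n'}-y^-_{n'}\to0$ by Lemma 3.1(i). Hence $\|x^{\beta^j}_{n'-m}-y_{n'}\|\le\delta+o(1)$. Each step of the iteration is nonexpansive, so the same bound holds with $n''$ in place of $n'$.

Finally, $y_{n''}-y^+_{n''}\to0$, and $\beta^j_{n-m}=0$ for $n\ge n''$ when $j$ is large. By (3.9),

$$\sup_{n\ge n''}\|x^{\beta^j}_{n-m}-y_n^+\|\le\delta+o(1).$$

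Passing to weak limits in $n$ proves the third assertion. ∎

Thus the relaxed triples and the triples that actually occur have the same closure. We do not claim that every relaxed triple is attained exactly. The approximate statement is enough to decide which estimates hold for all operators.

**Corollary 3.2.** *In the setting of Theorem 3.3, let $\theta=e^{-\tau}$, and let $\bar q=Q(f)$ be the projection of $u$ onto $F$. Then*

$$\|L-S_u(\tau)p\|\le\theta\rho,\tag{3.10}$$

$$\|L-\theta p-(1-\theta)\bar q\|^2\le2\theta(1-\theta)\langle u-\bar q,\bar q-p\rangle.\tag{3.11}$$

*For each $\tau$, neither right side can be multiplied by a universal constant smaller than one.*

*Proof.* Estimate (3.10) is (3.4) with $\mu=1$. For (3.11), take $W$ from Lemma 3.1 and put

$$y(s)=\bar q+e^{-\min\{s,\tau\}}(Z_--\bar q),\qquad\Delta=\langle u-\bar q,\bar q-p\rangle .$$

The point $y(s)$ is a convex combination of test points, so $\langle\nu,W-y\rangle\ge0$. Also $\langle u-\bar q,W-y\rangle\le e^{-s}\Delta$ on $[0,\tau]$. Up to an error with integral $O(\sqrt\varepsilon)$,

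$$\frac d{ds}\|W-y\|^2\le2\chi\big(e^{-s}\Delta-\|W-y\|^2\big).$$

Integrating and letting $\varepsilon\to0$ gives $\|Z_+-y(\tau)\|^2\le2\theta(1-\theta)\Delta$. Projection onto $H$ gives (3.11).

By Theorem 3.4, it suffices to prove sharpness for relaxed triples. Let $H=\mathbb R$, $F=[0,\infty)$ and $u=-c<0$, and put $b=c(e^\tau-1)$. Choose $p,\rho>0$ with

$$p\le b,\qquad p^2+\rho^2-bp\ge p\rho .$$

Then $S_u(\tau)p=\bar q=0$. Let $Z_-=(p,a_-)$ with $\|a_-\|=\rho$, and put

$$\psi(s)=e^{-s}(p^2+\rho^2)-(1-e^{-s})cp .$$

Set $Z(s)=e^{-s}Z_-+(1-e^{-s})u$ until the first coordinate reaches $0$. On this part (3.5) is an equality. From then until time $\tau$, set $Z(s)=(0,a(s))$, where $a$ is continuous, $\|a(s)\|=e^{-s}\rho$ and $\langle a(s),a_-\rangle=\psi(s)$. This is possible because $0\le\psi(s)\le e^{-s}\rho^2$ there. Direct differentiation shows that (3.5) is an equality for $q=0$ and $q=Z_-$, and holds for $q>0$.

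Define acute angles $\omega_0$ and $\omega$ by

$$\tan\omega_0=\frac p\rho,\qquad\cos\omega=\frac{p^2+\rho^2-bp}{\rho\sqrt{p^2+\rho^2}} .$$

Then $\omega$ is the angle between $Z(\tau)$ and $Z_-$, and our assumptions give $\omega+\omega_0\le\pi/2$. At time $\tau$, let $Z$ jump to

$$Z_+=\big(\theta\rho\sin(\omega+\omega_0),\ \theta\cos(\omega+\omega_0)\,a_-\big).$$

The jump preserves $\|Z\|$ and $\langle Z,Z_-\rangle$, and increases the first coordinate. It therefore increases no distance to a point of $F\cup\{Z_-\}$. Since $Z_+$ lies in the convex hull of this set, $Z$ is a relaxed trajectory, with

$$L=\theta\rho\sin(\omega+\omega_0).\tag{3.12}$$

For $b=p=\rho$ we get $L=\theta\rho$, which is equality in (3.10). As $\rho\to\infty$ with $p$ and $c$ fixed,

$$L\to\theta\big(p+\sqrt{2bp-p^2}\big),\qquad(L-\theta p)^2\to2\theta(1-\theta)cp-\theta^2p^2 .$$

Here $\Delta=cp$, so letting $p/c\to0$ proves that (3.11) is sharp. ∎

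**Remark 3.1.** In (3.12), take $p=1$, $\rho=\sqrt3$, $c=4$ and $\theta=4/5$. The flow reaches $Q(f)=0$ at time $\tau$, but $L=6/5$. By Theorem 3.4, there is a Lipschitz monotone operator for which arbitrarily small, equal viscosity steps of total size $\tau$ move the limit a fixed distance farther from $Q(f)$. So the improvement guaranteed by Corollary 3.1 can fail without strong convergence.

**Remark 3.2.** For fixed $F$, $u$ and $p$, (3.11) gives $\|L-Q(f)\|=O(e^{-\tau/2})$, uniformly over all operators and all values of $\rho$. In the half-line example, the supremum of the possible values of $L$ is asymptotic to $\sqrt{2cp}\,e^{-\tau/2}$ as $\tau\to\infty$. The worst-case exponent is thus half of the one in Lemma 2.3.

**Corollary 3.3.** *Let $F\subset H$ be nonempty, closed and convex. The following are equivalent:*

(i) *$F$ is an affine subspace;*

(ii) *for every maximal monotone operator in $H\oplus\ell^2$ with zero set $F$, all $x_0,u\in C$, all parameters satisfying (H1) and (H2), and every fine sequence, the iteration with $f\equiv u$ satisfies $L(\beta^j)\rightharpoonup S_u(\tau)L(0)$.*

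*Proof.* Suppose that $F$ is affine, with projection $P_F$. The inequalities $\|T_nx-q\|\le\|x-q\|$, $q\in F$, force $P_FT_n=P_F$. Applying $P_F$ to (1.1) gives

$$L(\beta)=P_Fu+(L(0)-P_Fu)\prod_n(1-\beta_n).$$

Along a fine sequence this tends to $P_Fu+e^{-\tau}(L(0)-P_Fu)=S_u(\tau)L(0)$.

Suppose that $F$ is not affine. Then some line meets $F$ in a nondegenerate interval with an endpoint $b$. Take $p\ne b$ in this interval, put $\theta=e^{-\tau}$, and define $u$ by $b=\theta p+(1-\theta)u$. Then $u\notin F$ and $S_u(\tau)p=b$.

In $H\oplus\mathbb R$, let $Z_-=(p,1)$, and let $Z(s)=e^{-s}Z_-+(1-e^{-s})u$ on $[0,\tau]$. Let $Z_+=(L,a_+)$ be the projection of $Z(\tau)=(b,\theta)$ onto $K=\overline{\operatorname{co}}(F\cup\{Z_-\})$. This defines a relaxed trajectory. Since $u\notin F$, we have $(b,\theta)\notin K$.

If $L=b$, the nonzero normal vector $Z(\tau)-Z_+$ would be parallel to the last axis. The last coordinates of the points of $K$ would then all lie strictly on one side of $\theta$. This is impossible, since they include $0$ and $1$. Hence $L\ne S_u(\tau)p$. As $S_u(\tau)$ is continuous, Theorem 3.4 with small $\delta$ shows that (ii) fails. ∎
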